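\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\step}[2]{\stackrel{\mbox{\scriptsize (#1)}}{#2}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calX}{{\cal X}}

\begin{document}
\title{A Short Proof of the Coding Theorem for\\ Shannon's Secrecy System With Informed Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav characterized the tradeoff among equivocation, key rate, distortion, bandwidth expansion and
transmission cost for a finite--alphabet memoryless secrecy system in which the wiretapper's channel
output and side information are degraded versions of those of the legitimate decoder. A short proof of
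the entire characterization is given. The converse part rests on a single three--term chain rule.
The direct part rests on the mean of a single sum of likelihood ratios, which controls both the
decoding error and the leakage, at every key rate. The only coding theorem used without proof is that of
Wyner and Ziv. As in the original direct part, the encoder may use private randomness, and an example
shows that the characterization fails without it.\\

\noindent
{\bf Index Terms:} wiretap channel, Shannon's cipher system, side information, equivocation, random coding.
\end{abstract}

\section{Introduction}

In Wyner's wiretap channel \cite{Wyner75}, a source is conveyed to a legitimate receiver while a
wiretapper watches a noisier copy of that receiver's channel output. Wyner determined how much
equivocation can be extracted from the additional noise. His result was extended to general broadcast
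channels in \cite{CK78} and to Gaussian channels in \cite{LYCH78}, and Yamamoto \cite{Yamamoto97}
added a secret key and a fidelity criterion. Merhav \cite{Merhav08} then gave both receivers side
information about the source, the wiretapper's being degraded, imposed a transmission cost constraint,
and found the achievable region of the resulting five figures of merit.

Several related models have been treated since. Kang and Liu \cite{KL10} found the secrecy capacity
of a general wiretap channel with a shared key, and Yu, Li and Li \cite{YLL17} studied a keyed
source--channel system under a list--based secrecy measure. The closest work is that of Villard,
Piantanida and Shamai \cite{VPS14}, who allow non--degraded channels and side information. Their bounds
recover Merhav's theorem when there is neither a key nor a cost constraint, by way of two--layer source
and channel codes and Fourier--Motzkin elimination.

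The only proof of the full statement that we know of is the original one, which follows
\cite{Wyner75}. Its converse part carries the key, both side information vectors and the past channel
outputs through the single--letterization, and removes them by the concavity of Wyner's function
$\Gamma$. Its direct part uses a typicality lemma from \cite{Wyner75}, two hypothetical decoders at the
wiretapper, Fano's inequality for each of them, and a second choice of code parameters when
the channel alone provides full secrecy.

In this paper, we prove the theorem in its original finite--alphabet, degraded setting without any of
these steps. For the converse part, we split the information that reaches the legitimate decoder into three
terms, which are bounded by the leakage, the advantage of the main channel, and the entropy of
the key. The key and the side information are gone before the channel is single--letterized, so
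the time--averaged channel input suffices, and no property of $\Gamma$ beyond its definition is needed.
For the direct part, we draw one codeword for each value of the compressed source, the key, and a
private random index. With the key fixed, this array is an ordinary random code for the main channel.
With the compressed source fixed, it is an ordinary random code for the wiretapper's channel. One
elementary calculation handles both, under full and partial secrecy alike.

The individual tools are known, and our contribution is the short route through them. The quantity
$I(X^n;Y^n|Z^n)$ appears in the converse proofs of \cite{Wyner75} and \cite{LYCH78}. The use of a key as a
randomization index is discussed by Schaefer, Khisti and Poor \cite{SKP17}. We decompose the
ensemble--average leakage as Chia and El Gamal do \cite{CE09}, and their Lemma 1 is a typicality--based
counterpart of our Lemma 1(ii) for rates above the mutual information. Averaging the likelihoods of the
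competing codewords inside Jensen's inequality is the technique of Yassaee, Aref and Gohari \cite{YAG13}
for decoding errors, and of Hou and Kramer \cite{HK13} for channel resolvability (see also Hayashi
\cite{Hayashi06}).

Section 2 describes the model and states the theorem. Section 3, which is not needed for the proof,
shows why the encoder must be allowed to randomize. The converse part is proved in Section 4, and the
direct part in Section 5.

\section{Problem Formulation and Main Result}

We keep the notation of \cite{Merhav08}. Random variables (RV's) are written in capitals, their
values in lower case, and their alphabets, all finite, in calligraphic letters. We write
$U^N=(U_1,\ldots,U_N)$, $[a]_+=\max\{0,a\}$, and $A\ominus B\ominus C$ for a Markov chain.
Logarithms are to the base 2.

The triples $(U_i,V_i,W_i)$, $i=1,\ldots,N$, are i.i.d.\ with law $P_UP_{V|U}P_{W|V}$. Here $U^N$ is
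the source, $V^N$ is known to the legitimate decoder, and $W^N$ to the wiretapper. A key $K$, independent
of these, is shared by the encoder and the decoder. The encoder produces $X^n$ from $(U^N,K)$, possibly
with the aid of private randomness, and feeds it to the memoryless channel $P_{Y|X}P_{Z|Y}$. The
wiretapper observes $Z^n$, and the decoder computes $\hat{U}^N$ as a function of $(Y^n,V^N,K)$. Thus,
\begin{equation}
\label{markov}
W^N\ominus V^N\ominus U^N\ominus (K,Y^n,Z^n)
\qquad\mbox{and}\qquad
(U^N,V^N,K)\ominus X^n\ominus (Y^n,Z^n).
\end{equation}
It is convenient to work with the {\it leakage}
\begin{equation}
L\dfn I(U^N;Z^n|W^N)=NH(U|W)-H(U^N|W^N,Z^n).
\end{equation}

Fix a distortion measure $d:\calU\times\hat{\calU}\to[0,\infty)$ and a cost function
$\phi:\calX\to[0,\infty)$. A quintuple $(\lambda,D,\Delta,R,Q)$, with $\lambda>0$ and $R\ge0$, is
{\it achievable} if for every $\epsilon>0$ there are encoder--decoder pairs (codecs), with arbitrarily
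large $N$, such that
\begin{equation}
\label{codec}
\begin{gathered}
\frac{n}{N}\le\lambda+\epsilon,\qquad
\frac{H(K)}{N}\le R+\epsilon,\qquad
\frac{H(U^N|W^N,Z^n)}{N}\ge\Delta-\epsilon,\\
\frac{1}{N}\sum_{i=1}^N\bE d(U_i,\hat{U}_i)\le D+\epsilon,\qquad
\frac{1}{n}\sum_{j=1}^n\bE\phi(X_j)\le Q+\epsilon.
\end{gathered}
\end{equation}

The Wyner--Ziv rate--distortion function is $R_{U|V}(D)=\min I(U;A|V)$, where the minimum is over RV's
$A$ taking at most $|\calU|+1$ values, with $A\ominus U\ominus V$, and functions $\psi$ with
$\bE d(U,\psi(A,V))\le D$. Wyner's function, with a cost constraint, is
\begin{equation}
\Gamma(r,q)=\max\{I(X;Y|Z):~P_X\mbox{ satisfies }I(X;Y)\ge r,~\bE\phi(X)\le q\},
\end{equation}
where $I(X;Y|Z)=I(X;Y)-I(X;Z)$ because $X\ominus Y\ominus Z$. Both are extrema of continuous functions
over compact sets. An empty minimum is $+\infty$ and an empty maximum is $-\infty$.
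Like \cite{Merhav08}, we use the following results of \cite{WZ76}, which involve neither a channel code
nor secrecy.
\begin{itemize}
\item[(W1)] $R_{U|V}(\cdot)$ is convex and non--increasing, and it is unchanged if $A$ is allowed
an arbitrary finite alphabet.
\item[(W2)] If $R_{U|V}(D)<\infty$, there is a sequence of encoders $F_E:\calU^N\to\{1,\ldots,M\}$ and
decoders $F_D:\{1,\ldots,M\}\times\calV^N\to\hat{\calU}^N$, with $N\to\infty$, for which
$\log M\le NR_{U|V}(D)+o(N)$ and the expected per--letter distortion of $F_D(F_E(U^N),V^N)$ is at most
$D+o(1)$.
\end{itemize}

\begin{theorem}[Merhav \cite{Merhav08}]
In the model above, $(\lambda,D,\Delta,R,Q)$ is achievable if and only if
$$\Delta\le\Delta^*(\lambda,R,D,Q)\dfn H(U|W)-
\left[R_{U|V}(D)-\lambda\Gamma\left(\frac{R_{U|V}(D)}{\lambda},Q\right)-R\right]_+.$$
\end{theorem}

\noindent
{\bf Discussion:} Abbreviate $\rho=R_{U|V}(D)$ from now on. If no input $X$ satisfies both
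$\lambda I(X;Y)\ge\rho$ and $\bE\phi(X)\le Q$, then $\Delta^*=-\infty$ and nothing is achievable.
Otherwise, the theorem identifies the least leakage per source symbol as the minimum, over such inputs, of
\begin{equation}
\label{twoforms}
\big[\rho-\lambda I(X;Y|Z)-R\big]_+=
\big[\lambda I(X;Z)-R-(\lambda I(X;Y)-\rho)\big]_+.
\end{equation}
Each side of this identity suggests one part of the proof. On the left, the decoder needs $\rho$ bits,
and those not covered by the channel advantage or by the key are leaked. On the right, the wiretapper
receives $\lambda I(X;Z)$ bits, and each random bit that enters the choice of the codeword displaces one
of them. The key supplies $R$ such bits, and the main channel has room for another $\lambda I(X;Y)-\rho$.

\section{Randomized Vs.\ Deterministic Encoders}

The problem formulation in \cite{Merhav08} writes the encoder as a function of $(U^N,K)$, whereas the
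encoder constructed there picks a random member of a sub--code. Our formulation agrees with that
construction, and our converse covers both kinds of encoders. The importance of private randomness in wiretap
coding is well known (see, e.g., \cite{BK12}), and the following example shows that Theorem 1 is
false without it.

Let $U$ be a fair bit, $V$ and $W$ constants, $d$ the Hamming distortion, and $\phi\equiv Q=1$. Let $Y=X$
be binary, and let $P_{Z|Y}$ erase its input with probability $\frac12$. For $\lambda=2$ and $D=R=0$, we
have $\rho=1$ and $\Gamma(\frac12,1)=\frac12$, so $\Delta^*=1$. Now let a codec satisfy (\ref{codec}) with
$\epsilon\le\frac12$, and suppose that $X^n$ is a function of $(U^N,K)$. Then
$$L+H(K)\ge I(U^N,K;Z^n)=I(X^n;Z^n)=2^{-n}\sum_{B\subseteq\{1,\ldots,n\}}H(X_B)\ge\frac{H(X^n)}{2},$$
where $X_B=(X_j)_{j\in B}$, and the last step pairs each $B$ with its complement. Moreover,
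$H(X^n)\ge I(U^N;X^n|K)\ge I(U^N;\hat{U}^N)\ge N[1-h(\epsilon)]$, with $h$ the binary entropy function.
Hence $\Delta\le1-\frac12[1-h(\epsilon)]+2\epsilon$, and deterministic encoders achieve no
$\Delta$ above $\frac12$.

\section{Proof of the Converse Part of Theorem 1}

Take a codec satisfying (\ref{codec}). We bound the information $I(U^N;K,Y^n|V^N)$ that reaches the
decoder once from below and twice from above.

The lower bound is the usual Wyner--Ziv converse. Put $A_i=(K,Y^n,(V_l)_{l\ne i})$. Then
$A_i\ominus U_i\ominus V_i$, and $\hat{U}_i$ is a function of $(A_i,V_i)$, so by the subadditivity of
entropy and (W1),
\begin{eqnarray}
\label{lower}
I(U^N;K,Y^n|V^N)&\ge&\sum_{i=1}^N[H(U_i|V_i)-H(U_i|A_i,V_i)]\nonumber\\
&\ge&\sum_{i=1}^NR_{U|V}(\bE d(U_i,\hat{U}_i))~\ge~NR_{U|V}(D+\epsilon).
\end{eqnarray}
The first upper bound follows from the independence of the key and from data processing:
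\begin{equation}
\label{upper1}
I(U^N;K,Y^n|V^N)=I(U^N;Y^n|V^N,K)\le I(X^n;Y^n).
\end{equation}
For the second, which is the main step, we reveal $Z^n$ first, then $Y^n$, and then $K$:
\begin{eqnarray}
\label{upper2}
I(U^N;K,Y^n|V^N)&\le&I(U^N;Z^n|V^N)+I(U^N;Y^n|V^N,Z^n)+I(U^N;K|V^N,Y^n,Z^n)\nonumber\\
&\le&L+I(X^n;Y^n|Z^n)+H(K).
\end{eqnarray}
The last inequality holds term by term. By the first chain in (\ref{markov}),
$$I(U^N;Z^n|V^N)=H(Z^n|V^N)-H(Z^n|U^N)\le H(Z^n|W^N)-H(Z^n|U^N)=L,$$
and by the second, $I(U^N;Y^n|V^N,Z^n)\le I(U^N,V^N;Y^n|Z^n)\le I(X^n;Y^n|Z^n)$.

Now let $(X,Y,Z)=(X_\tau,Y_\tau,Z_\tau)$, where $\tau$ is uniform on $\{1,\ldots,n\}$ and independent
of everything else. This triple has law $P_XP_{Y|X}P_{Z|Y}$, with $\bE\phi(X)\le Q+\epsilon$. Since the
channel is memoryless,
$$I(X^n;Y^n|Z^n)\le\sum_{j=1}^n[H(Y_j|Z_j)-H(Y_j|X_j,Z_j)]
=n[H(Y|Z,\tau)-H(Y|X,Z)]\le nI(X;Y|Z),$$
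and the same line with the $Z$'s deleted gives $I(X^n;Y^n)\le nI(X;Y)$. Comparing (\ref{lower}) with
(\ref{upper1}) and (\ref{upper2}), and using (\ref{codec}), we obtain
\begin{eqnarray}
R_{U|V}(D+\epsilon)&\le&(\lambda+\epsilon)I(X;Y),\label{c1}\\
R_{U|V}(D+\epsilon)&\le&H(U|W)-\Delta+(\lambda+\epsilon)I(X;Y|Z)+R+2\epsilon.\label{c2}
\end{eqnarray}
Let $\epsilon\to0$ along a sequence on which $P_X$ and a pair $(P_{A|U},\psi)$ attaining
$R_{U|V}(D+\epsilon)$ both converge. The limiting pair has distortion at most $D$, so the left--hand sides
tend to a limit no smaller than $\rho$. By (\ref{c1}), the limiting $P_X$ is admissible in the definition of
$\Gamma(\rho/\lambda,Q)$, and then (\ref{c2}) gives
$$H(U|W)-\Delta\ge\rho-\lambda\Gamma(\rho/\lambda,Q)-R.$$
Also $H(U|W)-\Delta\ge0$, because $L\ge0$. Together, these say that $\Delta\le\Delta^*(\lambda,R,D,Q)$.

\section{Proof of the Direct Part of Theorem 1}

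The following lemma on ordinary random codes will be applied once to each receiver.

\begin{lemma}
Fix $P_X$ and a memoryless channel $P_{T|X}$. Let $\calC=(\bX(1),\ldots,\bX(m))$ consist of independent
codewords with law $P_X^n$, let $\Theta\in\{1,\ldots,m\}$ be independent of $\calC$, and let $T^n$ be the
channel output when $\bX(\Theta)$ is sent.
\begin{itemize}
\item[(i)] If $\limsup_{n\to\infty}\frac1n\log m<I(X;T)$, then the ensemble--average error probability of
maximum likelihood (ML) decoding tends to zero, whatever the law of $\Theta$.
\item[(ii)] If $\Theta$ is uniform, then for all $m$ and $n$,
$$I(\Theta;T^n|\calC)\ge\min\{\log m,\,nI(X;T)\}-1-\sigma\sqrt{n},$$
where $\sigma^2$ is the variance of $\log[P_{T|X}(T|X)/P_T(T)]$.
\end{itemize}
\end{lemma}

\noindent
{\it Proof.} Define
$$\imath=\log\frac{P_{T|X}^n(T^n|\bX(\Theta))}{P_T^n(T^n)},\qquad
\Lambda=\sum_{\theta\ne\Theta}\frac{P_{T|X}^n(T^n|\bX(\theta))}{P_{T|X}^n(T^n|\bX(\Theta))}.$$
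The RV $\imath$ is a sum of $n$ i.i.d.\ terms with mean $I(X;T)$ and variance $\sigma^2$. Given
$(\Theta,\bX(\Theta),T^n)$, every other codeword still has law $P_X^n$, so each numerator in $\Lambda$ has
conditional mean $P_T^n(T^n)$. Therefore,
\begin{equation}
\label{mean}
\bE\{\Lambda|\Theta,\bX(\Theta),T^n\}=(m-1)2^{-\imath}.
\end{equation}
The ML decoder can err only if $\Lambda\ge1$. By (\ref{mean}) and Markov's inequality, this has
probability at most $\bE\min\{1,m2^{-\imath}\}$, and (i) follows from the weak law of large numbers.
If $\Theta$ is uniform, the posterior probability of the true index is $1/(1+\Lambda)$. By (\ref{mean}) and
Jensen's inequality,
\begin{eqnarray*}
H(\Theta|T^n,\calC)=\bE\log(1+\Lambda)&\le&\bE\log(1+m2^{-\imath})\\
&\le&1+\bE[\log m-\imath]_+~\le~1+[\log m-nI(X;T)]_++\sigma\sqrt{n},
\end{eqnarray*}
where the last step uses $\bE|\imath-nI(X;T)|\le\sigma\sqrt{n}$. Subtracting this from $\log m$ gives
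(ii). \hfill$\Box$

\vspace{0.3cm}

Suppose now that $\Delta\le\Delta^*(\lambda,R,D,Q)$, and fix $\epsilon>0$. Let $P_X$ attain
$\Gamma(\rho/\lambda,Q)$, and write $I_Y=I(X;Y)$ and $I_Z=I(X;Z)$, so that
\begin{equation}
\label{hyp}
\lambda I_Y\ge\rho,\qquad\bE\phi(X)\le Q,\qquad
[\rho-\lambda(I_Y-I_Z)-R]_+\le H(U|W)-\Delta.
\end{equation}
If $\rho=0$, no communication is needed: the minimizing $A$ is independent of $U$ given $V$, so the
best function of $V$ alone has distortion at most $D$, and repeating the cheapest input letter meets the
cost constraint with $L=0$. We may thus assume that $\rho>0$, and hence $I_Y>0$.

\vspace{0.3cm}
\noindent
{\bf 1. The codec:} Let $\delta=\epsilon/(1+I_Z)$ and $n=\lfloor N(\lambda+\delta)\rfloor$, and let
$S=F_E(U^N)$ be the output of the Wyner--Ziv encoder in (W2). The key $K$ consists of $\lceil NR\rceil$
fair bits, and the encoder privately draws a string $J$ of $\lceil N(\lambda I_Y-\rho)\rceil$ further fair
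bits. Generate a codebook $\calC=\{\bX(s,k,j)\}$ of independent codewords with law $P_X^n$, and transmit
$$X^n=\bX(S,K,J).$$
The decoder, which knows $K$, finds the ML estimate $(\hat{S},\hat{J})$ of $(S,J)$ from $Y^n$ and outputs
$F_D(\hat{S},V^N)$. In the next two steps, $\calC$ is random. Thus $S$, $K$, $J$ and $\calC$ are
independent, and the letters of $X^n$ are i.i.d.\ with law $P_X$.

\vspace{0.3cm}
\noindent
{\bf 2. Reliability and cost:} Given $K=k$, the codewords $\bX(\cdot,k,\cdot)$ form a random code of
rate at most $\lambda I_Y/(\lambda+\delta)+o(1)$, whose limit is below $I_Y$. By Lemma 1(i) with $T=Y$, and by
the weak law of large numbers for the cost, the event
$$\calE=\{\hat{S}\ne S\}\cup\Big\{\frac1n\sum_{l=1}^n\phi(X_l)>Q+\frac{\epsilon}{2}\Big\}$$
has probability tending to zero.

\vspace{0.3cm}
\noindent
{\bf 3. Leakage:} Given $S=s$, the codewords $\bX(s,\cdot,\cdot)$ form a random code with the uniform
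index $(K,J)$, and the rest of $\calC$ is independent of this code, its index and its output. Its size $m$
satisfies $\log m\ge N(R+\lambda I_Y-\rho)$. Hence,
\begin{eqnarray}
\label{leak}
I(S;Z^n|\calC)&=&I(S,K,J;Z^n|\calC)-I(K,J;Z^n|S,\calC)\nonumber\\
&\step{a}{\le}&nI_Z-\min\{\log m,\,nI_Z\}+o(N)\nonumber\\
&=&[nI_Z-\log m]_++o(N)\nonumber\\
&\step{b}{\le}&N[\rho-\lambda(I_Y-I_Z)-R]_++N\delta I_Z+o(N),
\end{eqnarray}
where (a) combines $I(S,K,J;Z^n|\calC)\le I(X^n;Z^n)=nI_Z$, which is data processing along
$(S,K,J,\calC)\ominus X^n\ominus Z^n$, with Lemma 1(ii) for $T=Z$, and (b) substitutes the bounds on $n$
and $m$.

\vspace{0.3cm}
\noindent
{\bf 4. Fixing the codebook:} Choose positive numbers $\eta_N\to0$ with $\Pr\{\calE\}\le\eta_N^2$. By
Markov's inequality, the codebooks $c$ with $\Pr\{\calE|\calC=c\}\le\eta_N$ have total probability at
least $1-\eta_N$. Since mutual information is non--negative, one of them satisfies
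$I(S;Z^n|\calC=c)\le I(S;Z^n|\calC)/(1-\eta_N)$. With this codebook, the per--letter distortion is at most
$D+o(1)+\eta_N\max d$, and the per--letter cost is at most $Q+\epsilon/2+\eta_N\max\phi$. Moreover,
$(U^N,W^N)\ominus S\ominus Z^n$, so (\ref{leak}) and (\ref{hyp}) yield
$$\frac{L}{N}\le\frac{I(S;Z^n|\calC=c)}{N}\le H(U|W)-\Delta+\delta I_Z+o(1).$$
As $\delta\le\epsilon$ and $\delta I_Z<\epsilon$, all five requirements in (\ref{codec}) hold for large
$N$, and Theorem 1 is proved.

\vspace{0.3cm}

The separation of encryption from channel coding, noted in \cite{Yamamoto97} and \cite{Merhav08}, follows
from the same argument. Replacing $R$ by $\min\{R,\rho\}$ does not change $\Delta^*$, so we may write $S$
as a string of $N\rho+o(N)$ bits, at least as long as $K$. Draw independent codewords $\bX'(t,j)$ and set
$\bX(s,k,j)=\bX'(s\oplus k,j)$, where $k$ is added modulo 2 to the leading bits of $s$. The codewords with a
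common $k$ are still independent, as are those with a common $s$, and steps 2--4 are unchanged.

\begin{thebibliography}{99}

\bibitem{BK12}
M.~R.~Bloch and J.~Kliewer, ``On secure communication with constrained randomization,''
{\it Proc.\ ISIT 2012}, pp.\ 1172--1176; arXiv:1202.5529.

\bibitem{CE09}
Y.-K.~Chia and A.~El Gamal, ``3--receiver broadcast channels with common and confidential messages,''
arXiv:0910.1407, 2009.

\bibitem{CK78}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.\ 24, no.\ 3, pp.\ 339--348, 1978.

\bibitem{Hayashi06}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification
capacity and their application to the wiretap channel,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.\ 52, no.\ 4, pp.\ 1562--1575, 2006.

\bibitem{HK13}
J.~Hou and G.~Kramer, ``Informational divergence approximations to product distributions,''
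arXiv:1302.0215, 2013.

\bibitem{KL10}
W.~Kang and N.~Liu, ``Wiretap channel with shared key,''
{\it Proc.\ IEEE Information Theory Workshop}, Dublin, 2010.

\bibitem{LYCH78}
S.~K.~Leung--Yan--Cheong and M.~E.~Hellman, ``The Gaussian wire--tap channel,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.\ 24, no.\ 4, pp.\ 451--456, 1978.

\bibitem{Merhav08}
N.~Merhav, ``Shannon's secrecy system with informed receivers and its application to systematic coding
for wiretapped channels,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.\ 54, no.\ 6, pp.\ 2723--2734, 2008.
Our comments refer to the arXiv version of November 2006.

\bibitem{SKP17}
R.~F.~Schaefer, A.~Khisti and H.~V.~Poor, ``Secure broadcasting using independent secret keys,''
arXiv:1706.05861, 2017.

\bibitem{VPS14}
J.~Villard, P.~Piantanida and S.~Shamai (Shitz), ``Secure transmission of sources over noisy channels with
side information at the receivers,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.\ 60, no.\ 1, 2014;
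arXiv:1201.2315.

\bibitem{Wyner75}
A.~D.~Wyner, ``The wire--tap channel,'' {\it Bell Syst.\ Tech.\ J.}, vol.\ 54, no.\ 8,
pp.\ 1355--1387, 1975.

\bibitem{WZ76}
A.~D.~Wyner and J.~Ziv, ``The rate--distortion function for source coding with side information at the
decoder,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.\ 22, no.\ 1, pp.\ 1--10, 1976.

\bibitem{Yamamoto97}
H.~Yamamoto, ``Rate--distortion theory for the Shannon cipher system,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.\ 43, no.\ 3, pp.\ 827--835, 1997.

\bibitem{YAG13}
M.~H.~Yassaee, M.~R.~Aref and A.~Gohari, ``A technique for deriving one--shot achievability results in
network information theory,'' arXiv:1303.0696, 2013.

\bibitem{YLL17}
L.~Yu, H.~Li and W.~Li, ``Source--channel secrecy for Shannon cipher system,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.\ 63, 2017; arXiv:1601.04396.

\end{thebibliography}

\end{document}
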